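# THE BEST MONOTONIC COMPOSITION FOR THE SUBGRADIENT PROJECTION OPERATOR, AND ONLINE ADAPTATION TO AN UNKNOWN COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yamagishi and Yamada improved the subgradient projection of a twice differentiable convex function $f$ by passing to a convex composite $h\circ f$. They gave a sufficient condition for one $h$ to be better than another. We drop the differentiability of $f$ and the convexity of $h\circ f$, and require only that the operator be strongly attracting. In this larger class we obtain a necessary and sufficient condition and a formula for the best $h$, which can be faster than every convex composite by an arbitrarily large factor. For families closed under restriction to lines, it is optimal, at all but countably many function values, among all strongly attracting rules that use one value and one subgradient.

We then consider time-varying functions with a common feasible point and an unknown $h$. Within prescribed ranges of the data, one online scheme matches the cumulative bound of every strongly attracting design whose step-size gain is at least one, nondecreasing and doubling, up to a dimension-free polylogarithmic factor. For deterministic methods in infinite dimension, this is impossible if the gain is only unimodal.

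**Index Terms**— subgradient projection, monotone approximation operator, Polyak step size, adaptive filtering, online learning

## 1. INTRODUCTION

The subgradient projection [2, 3] replaces the level set of a convex function by a half-space containing it. It is the basic step of many algorithms for convex feasibility and adaptive filtering [4]. The half-space depends on the function that describes the set, and a poor description produces short steps.

Yamagishi and Yamada [1] therefore proposed to replace $f$ by $h\circ f$, with $h$ increasing and $h(0)=0$. Their main theorem assumes that $f,h_1,h_2$ are twice differentiable and that both composites are convex. It states that if $-h_1''/h_1'\ge-h_2''/h_2'$, then $h_1$ brings every point at least as close to every feasible point as $h_2$ does. This is the comparison of Pratt's indices [5]. The extreme convex composite is the least convex representation studied by Debreu [6] and Kannai [7]. Powers of $f$ are treated in [3], and conditions of the form $\langle g,z-y\rangle\ge mf(z)$, with $m$ constant, go back at least to Shor [8].

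When a good $h$ is unknown, one can use normalized subgradients, which are unaffected by composition [9]. Recent methods adapt to an unknown distance or growth [10, 11, 12], but they concern one fixed function. For time-varying functions, online gradient descent [13] gives cumulative bounds that grow like the square root of the number of rounds. The cutting-plane bounds of [14] depend on the dimension.

The first goal of this paper is to solve the design problem of [1] without the convexity of the composite. Theorem 1 characterizes the valid designs, determines their order exactly, and identifies the best one. It contains the theorem of [1], and Example 1 shows that the best design can outperform all convex composites by an unbounded factor. Theorem 2 compares it with arbitrary first-order rules.

The second goal is to obtain the cumulative guarantee of a design without knowing it. Theorem 3 does this for time-varying functions with a common feasible point, when the gain of the design is nondecreasing, doubling and between $1$ and $K$. For function values between $2^{-K}$ and $2^K$, and an initial distance between $1/K$ and $K$, the loss is a factor $O(\log^8K)$. The standard projection can lose a factor of order $K$. Proposition 2 shows that monotonicity of the gain cannot be omitted.

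## 2. PRELIMINARIES

Let $\mathcal H$ be a real Hilbert space. Throughout, $f:\mathcal H\to\mathbb R$ is continuous and convex, and $C_f:=\{x: f(x)\le0\}$ is neither empty nor all of $\mathcal H$. Such a function takes every positive value, and its subgradients outside $C_f$ are nonzero. We write $t^\pm:=\max\{\pm t,0\}$.

A *design* is a continuous function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ that has a finite positive left derivative $h'(r)$ at every $r>0$. Put $\varphi_h:=h/h'$. For $f(z)>0$ and $g\in\partial f(z)$, define
$$T_{h,f}(z):=z-\varphi_h(f(z))\frac{g}{\|g\|^2},$$
and let $T_{h,f}$ fix $C_f$. Statements about $T_{h,f}$ are meant for every choice of $g$, and two designs are compared with the same $g$. The design $h(r)=r$ gives the standard subgradient projection, so we call $c_h(r):=\varphi_h(r)/r$ the *gain* of $h$.

A design is *admissible* for $f$ if $T_{h,f}$ is 1-strongly attracting:
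$$\|z-T_{h,f}(z)\|^2\le\|z-y\|^2-\|T_{h,f}(z)-y\|^2\qquad(z\in\mathcal H,\ y\in C_f).\tag{1}$$
Then $T_{h,f}$ is a monotone approximation operator: it moves every point outside $C_f$ strictly closer to every point of $C_f$. A design is admissible for a family if it is admissible for each member.

For twice differentiable $f$, let $H_f$ be the class used in [1]. Its members are continuous, vanish at $0$, are twice differentiable with $h'>0$ in the interior of their domain, and make $h\circ f$ convex. Their restrictions to $[0,\infty)$ are admissible [1, Proposition 1].

We use two classical facts.

**Fact 1.** *A continuous function on an open interval that has a left derivative everywhere is nondecreasing if and only if this derivative is nonnegative.*

**Fact 2** (Gauss quadrature). *Let $\xi_m$ be the largest zero of the Legendre polynomial of degree $m$. There are nodes $(1-\xi_m)/2=t_1<\dots<t_m$ in $(0,1)$ and positive weights that integrate exactly, over $[0,1]$, every polynomial of degree at most $2m-1$.*

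## 3. DESIGN OF THE BEST MONOTONE APPROXIMATION OPERATOR

### 3.1. Key observation and exact comparison

For $g\ne0$ and $t\in\mathbb R$,
$$\Big\|z-t\frac{g}{\|g\|^2}-y\Big\|^2=\|z-y\|^2-\frac{t\,(2\langle g,z-y\rangle-t)}{\|g\|^2}.\tag{2}$$
Thus, for $z\notin C_f$, inequality (1) says exactly that $\varphi_h(f(z))\le\langle g,z-y\rangle$. For a nonempty family $\mathcal F$, possibly a single function, define
$$\varphi_{\mathcal F}(r):=\inf\{\langle g,z-y\rangle: f\in\mathcal F,\ f(z)=r,\ g\in\partial f(z),\ y\in C_f\},\qquad r>0.\tag{3}$$
A design is admissible for $\mathcal F$ if and only if $\varphi_h\le\varphi_{\mathcal F}$.

**Proposition 1.** *The function $\varphi_{\mathcal F}(r)-r$ is finite, nonnegative and nondecreasing. Moreover,*
$$h_{\mathcal F}(r):=\exp\int_1^r\frac{ds}{\varphi_{\mathcal F}(s)},\qquad h_{\mathcal F}(0):=0,\tag{4}$$
*is a concave admissible design, and $\varphi_{h_{\mathcal F}}(r)$ is the left limit $\varphi_{\mathcal F}(r-)$.*

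*Proof.* Write $\varphi=\varphi_{\mathcal F}$. The set in (3) is nonempty, and the subgradient inequality gives $\varphi(r)\ge r$.

Let $0<s<r$, take $(f,z,g,y)$ as in (3), and put $\sigma=\langle g,z-y\rangle$. Choose $t\in(0,1)$ such that $z'=y+t(z-y)$ satisfies $f(z')=s$, and let $g'\in\partial f(z')$. Monotonicity of $\partial f$ gives $\langle g',z'-y\rangle\le t\sigma$. The subgradient inequality gives $s\ge r-(1-t)\sigma$. Hence $\varphi(s)-s\le\sigma-r$, and taking the infimum proves the first assertion.

Next, fix $f\in\mathcal F$ and choose $y,z$ so that $\psi(t)=f(y+t(z-y))$ satisfies $\psi(0)=0$, $\psi(1)=1$ and $\psi>0$ on $(0,1]$. On $[0,1]$ the function $\psi$ is Lipschitz and strictly increasing, and $\varphi(\psi(t))\le t\psi'(t)$ almost everywhere. Therefore
$$\int_0^1\frac{ds}{\varphi(s)}=\int_0^1\frac{\psi'(t)\,dt}{\varphi(\psi(t))}\ge\int_0^1\frac{dt}t=\infty,$$
so $h_{\mathcal F}$ is continuous at $0$. Its left derivative is $h_{\mathcal F}(r)/\varphi(r-)$. Since $\varphi(r-)\le\varphi(r)$, it is an admissible design.

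Finally, $\varphi(t)\ge\varphi(r-)+t-r$ for $t\ge r$. Thus, for $s>r$,
$$\int_r^s\frac{dt}{\varphi(t)}\le\log\frac{\varphi(r-)+s-r}{\varphi(r-)}\le\log\frac{\varphi(s-)}{\varphi(r-)}.$$
This says that $h_{\mathcal F}'(s)\le h_{\mathcal F}'(r)$, so $h_{\mathcal F}$ is concave. ∎

**Theorem 1.** *Let $\mathcal F$ be a nonempty family and let $f\in\mathcal F$.*

1. *A design $h$ is admissible for $\mathcal F$ if and only if $h/h_{\mathcal F}$ is nondecreasing on $(0,\infty)$.*
2. *Let $h_1,h_2$ be admissible for $f$. Then*
$$\|T_{h_1,f}(z)-y\|\le\|T_{h_2,f}(z)-y\|\qquad(\forall z\notin C_f,\ \forall y\in C_f)\tag{5}$$
*holds if and only if $h_2/h_1$ is nondecreasing on $(0,\infty)$. In that case*
$$\|T_{h_1,f}(z)-y\|^2+\|T_{h_1,f}(z)-T_{h_2,f}(z)\|^2\le\|T_{h_2,f}(z)-y\|^2.\tag{6}$$
3. *The design $h_1=h_{\mathcal F}$ satisfies (6) for every $h_2$ admissible for $\mathcal F$. Up to a positive factor, it is the only design admissible for $\mathcal F$ with this property.*

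*Proof.* The left derivative of $\log(h_2/h_1)$ is $1/\varphi_{h_2}-1/\varphi_{h_1}$. By Fact 1,
$$h_2/h_1\text{ is nondecreasing}\iff\varphi_{h_2}\le\varphi_{h_1}.\tag{7}$$

Let $h$ be admissible for $\mathcal F$ and fix $r>0$. For $t<r$ we have $\varphi_h(t)\le\varphi_{\mathcal F}(r-)$. Hence $\log h(t)-t/\varphi_{\mathcal F}(r-)$ is nondecreasing on $(0,r)$, and by continuity on $(0,r]$. Taking the left derivative at $r$ gives $\varphi_h(r)\le\varphi_{\mathcal F}(r-)=\varphi_{h_{\mathcal F}}(r)$. Conversely, this inequality implies admissibility. With (7), this proves part 1.

Put $t_i=\varphi_{h_i}(f(z))$ and $\sigma=\langle g,z-y\rangle\ge\max\{t_1,t_2\}$. By (2),
$$\|T_{h_2,f}(z)-y\|^2-\|T_{h_1,f}(z)-y\|^2=\frac{(t_1-t_2)(2\sigma-t_1-t_2)}{\|g\|^2}.$$
The right side is negative if $t_1<t_2$. It is at least $(t_1-t_2)^2/\|g\|^2$ if $t_1\ge t_2$. Since $f$ takes every positive value, part 2 follows from (7).

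Part 3 follows from parts 1 and 2. For uniqueness, the ratio of two best designs is both nondecreasing and nonincreasing. ∎

**Remark 1.** Theorem 1 contains Theorem 1 of [1]. Indeed, $-h_1''/h_1'\ge-h_2''/h_2'$ makes $h_2'/h_1'$ nondecreasing. Then
$$h_2(r)=\int_0^r\frac{h_2'}{h_1'}\,h_1'\le\frac{h_2'(r)}{h_1'(r)}\,h_1(r),$$
which is $\varphi_{h_2}\le\varphi_{h_1}$.

One may ask whether an operator that is not built by composition can do better. Call $\mathcal F$ *closed under restriction to lines* if it contains $x\mapsto f(y+\alpha(x)(z-y))$ whenever $f\in\mathcal F$, $y\in C_f$, $z\notin C_f$, and $\alpha:\mathcal H\to\mathbb R$ is continuous, affine and nonconstant.

**Theorem 2.** *Let $\mathcal F$ be closed under restriction to lines. Let $r>0$ be a continuity point of $\varphi_{\mathcal F}$, which excludes at most countably many values. Fix $z\in\mathcal H$ and $g\ne0$. Let $Y$ be the union of the sets $C_f$ over all $f\in\mathcal F$ with $f(z)=r$ and $g\in\partial f(z)$. Let $z^*=z-\varphi_{\mathcal F}(r)g/\|g\|^2$ be the point produced by $h_{\mathcal F}$.*

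1. *If $\|z-z'\|^2\le\|z-y\|^2-\|z'-y\|^2$ for all $y\in Y$, then $\|z^*-y\|\le\|z'-y\|$ for all $y\in Y$.*
2. *If $\|z'-y\|\le\|z^*-y\|$ for all $y\in Y$, then $z'=z^*$.*

*Proof.* Take $(f_0,z_0,g_0,y_0)$ as in (3), put $\sigma=\langle g_0,z_0-y_0\rangle>0$, and let $\alpha(x)=1+\langle g,x-z\rangle/\sigma$. The function $f(x)=f_0(y_0+\alpha(x)(z_0-y_0))$ belongs to $\mathcal F$, with $f(z)=r$ and $g\in\partial f(z)$. Its level set contains $\{x:\langle g,z-x\rangle=\sigma\}$. Letting $\sigma$ approach its infimum, we see that $\overline Y$ contains the hyperplane
$$P=\{x:\langle g,z-x\rangle=\varphi_{\mathcal F}(r)\}.$$
Since $z^*\in P$, part 2 follows by letting $y\to z^*$.

The hypothesis of part 1 reads $\langle z-z',y-z'\rangle\le0$. It holds on all of $P$, so $z-z'=tg/\|g\|^2$ for some $t$. Taking $y=z^*$ gives $0\le t\le\varphi_{\mathcal F}(r)$. For $y\in Y$, the expression (2) is nonincreasing in $t$ on this interval. ∎

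### 3.2. Examples of best designs

The first example shows that insisting on a convex composite can forfeit the whole improvement.

**Example 1.** *For every $m>2$ there is a convex $f\in C^2(\mathbb R)$ with $C_f=\{0\}$ such that, for all $z$,*
$$|T_{h_{\{f\}},f}(z)|\le\tfrac34|z|,\qquad\text{whereas}\qquad|T_{h,f}(z)|\ge(1-\tfrac2m)|z|\quad(\forall h\in H_f).$$

*Proof.* Let $\lambda=4^{1/m}$, and interpolate $t^m$ linearly between the points $\lambda^j$, $j\in\mathbb Z$. Smooth the corner at $1$ convexly within a small neighborhood. Smooth the other corners so that the resulting function satisfies $\psi(\lambda t)=4\psi(t)$, and set $\psi(0)=0$. Define $f(x)=\psi(x)$ for $x\ge0$ and $f(x)=2\psi(-x)$ for $x<0$. Since $\psi'(t)=O(t^{m-1})$ and $\psi''(t)=O(t^{m-2})$, the function $f$ is convex and $C^2$.

If the neighborhood is small, the values on each affine piece of $\psi$ span a ratio greater than $2$. Hence every $r>0$ is attained at a point where $f''=0$ and $f'\ne0$. Convexity of $h\circ f$ then forces $h''\ge0$ on $(0,\infty)$. So $\varphi_h(r)\le r$ for all $h\in H_f$.

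Comparing $\psi'(t)$ with the secant slopes on $[t/\lambda,t]$ and $[t,\lambda t]$ gives
$$A\le\frac{zf'(z)}{f(z)}\le4A\quad(z\neq0),\qquad A:=\frac{3}{4(1-1/\lambda)}\ge\frac m2.$$
In particular, $\varphi_{\{f\}}(r-)\ge Ar$. For admissible $h$ we have $T_{h,f}(z)/z=1-\varphi_h(f(z))/(zf'(z))\ge0$, and both estimates follow. ∎

The next example extends the square-root design for quadratics with minimum zero [1, 15] to every degree.

**Example 2.** *Let $\mathcal F$ consist of the nonzero convex polynomials on $\mathbb R^n$ with degree at most $2m$ and minimum value $0$. Then*
$$h_{\mathcal F}(r)=r^{(1+\xi_m)/2}.$$
*For $m\ge2$, no $h$ that lies in $H_f$ for all $f\in\mathcal F$ lengthens the standard step.*

*Proof.* For $(f,z,g,y)$ as in (3), the polynomial $\psi(t)=f(y+t(z-y))$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''\ge0$. By Fact 2,
$$r=\int_0^1(1-t)\psi''(t)\,dt\le(1-t_1)\int_0^1\psi''(t)\,dt=\frac{1+\xi_m}2\langle g,z-y\rangle.$$
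Equality holds when $\psi''$ is a positive multiple of $\prod_{i\ge2}(t-t_i)^2$. Such a $\psi$, viewed as a function of one coordinate, belongs to $\mathcal F$. Thus $\varphi_{\mathcal F}(r)=2r/(1+\xi_m)$.

For $m\ge2$, these polynomials have $\psi''(t_2)=0<\psi'(t_2)$, and $\psi(t_2)$ can be any positive number. As in Example 1, convexity of all the composites forces $\varphi_h(r)\le r$. ∎

For quartics the gain is $3-\sqrt3$. This is one plus the symmetry coefficient of $t^4$ in [16].

**Example 3.** Fix $\rho>0$, and consider the functions $\sum_i\exp(\langle a_i,x\rangle+b_i)-\rho$ that satisfy our standing assumptions. The design $h_E(r)=\log(1+r/\rho)$ of [1] is admissible because log-sum-exp is convex. A single exponential gives $\varphi_{\mathcal F}\le\varphi_{h_E}$. Hence $h_E$ is the best design, and Theorem 2 applies at every $r>0$.

## 4. APPLICATION TO ADAPTIVE FILTERING WITH AN UNKNOWN DESIGN

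### 4.1. Problem and proposed scheme

Let $f_1,f_2,\dots$ have a common feasible point $y$. In round $k$ we choose $x_k$ and then observe $r_k=f_k(x_k)$ and $g_k\in\partial f_k(x_k)$. The function $f_k$ may depend on $x_1,\dots,x_k$. Put $d=\|x_1-y\|$.

If a design $h$ admissible for all $f_k$ is known, the adaptive iteration $x_{k+1}=T_{h,f_k}(x_k)$, as in [4], satisfies
$$\sum_k\|x_k-T_{h,f_k}(x_k)\|^2\le d^2,\qquad\sum_{k:\,r_k>0}h(r_k)^2\le G^2d^2.\tag{8}$$
Here $G$ is any bound on $h'(r_k)\|g_k\|$, and both inequalities follow by summing (1). We seek these bounds without knowing $h$.

The scheme adds several trial corrections to a safe point. It borrows the ideas of sleeping experts [17], dyadic coverings [18], steps that grow with past success [19], and addition of the iterates of several learners [20]. The difficulty here is that $x_k$ must be chosen before we know which corrections are relevant. We handle it by bounding the growth of each correction through the progress of the safe point and the shrinkage of the other corrections.

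Fix an integer $q\ge1$ and the window $I_q=[2^{-2^q},2^{2^q})$. Rounds with $r_k\notin I_q$ are skipped, and $\mathcal K$ denotes the set of the other rounds. For $k\in\mathcal K$, put
$$u_k=-g_k/\|g_k\|,\qquad \ell_k=\lfloor\log_2r_k\rfloor+2^q+1\in\{1,\dots,2^{q+1}\},$$
and let $w_k>0$ be a weight, specified in Theorem 3.

There are $n=(20q+1)(q+2)\le63q^2$ *slots* $e=(j,i)$, with $0\le j\le20q$ and $0\le i\le q+1$. Set
$$B_j=4^{j-2q},\qquad\gamma=\frac1{12n},\qquad E_0=\frac{4^{-q}}{n2^{q+2}}.$$
For each $j$ we keep an integer $\theta_j$, initially $0$. The *threshold* $\tau_e$ of slot $(j,i)$ is the least multiple of $2^i$ that exceeds $\theta_j$. Each slot holds a vector and two numbers $(p_e,E_e,W_e)$, initially $(0,E_0,0)$. The safe point $a$ is initially $x_1$.

**Algorithm 1.** In round $k$, choose $x_k=a+\sum_ep_e$. If $k\in\mathcal K$, do the following.

1. Compute $v_e=\langle u_k,p_e\rangle$ and $v=\sum_ev_e$. Set $a\leftarrow a+v^+u_k$.
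2. For each $e=(j,i)$, put $\omega_e=\min\{w_k,\sqrt{B_j-W_e}\}$ if $\ell_k\ge\tau_e$, and $\omega_e=0$ otherwise. Then set, in this order,
$$E_e\leftarrow E_e+(v_e^+)^2,\quad s_e=\gamma\omega_e\sqrt{E_e/B_j},\quad p_e\leftarrow p_e+(v_e^-+s_e)u_k,\quad W_e\leftarrow W_e+\omega_e^2.$$
3. For each $j$, if some slots $(j,i)$ have $W_e=B_j$, raise $\theta_j$ to the largest of their thresholds. Reset to $(0,E_0,0)$ every slot whose threshold changes.

**Theorem 3.** *Suppose that $2^{-q}\le d\le2^q$, and let $h$ be any design admissible for all $f_k$.*

1. *Take $w_k=r_k/\|g_k\|$. Suppose that, on $I_q$, the gain $c_h$ is nondecreasing, takes values in $[1,2^q]$, and is doubling in the sense that $c_h(s)\le2c_h(r)$ for $r\le s\le2r$. Then*
$$\sum_{k\in\mathcal K}\|x_k-T_{h,f_k}(x_k)\|^2\le2^{43}q^8d^2.$$
2. *Take $w_k=4^{-q}$. Suppose that $h$ is concave, $N\le4^{20q}$, and $h'(r_k)\|g_k\|\le G$ for $k\in\mathcal K$ with $k\le N$. Then*
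$$\sum_{k\in\mathcal K,\ k\le N}h(r_k)^2\le2^{43}q^8G^2d^2.$$

**Remark 2.** The algorithm does not depend on $h$, so each bound holds for all eligible designs simultaneously. The square-root and logarithmic designs of [1] have gains
$$\frac{2\sqrt{r+\rho}}{\sqrt{r+\rho}+\sqrt\rho}\qquad\text{and}\qquad\Big(1+\frac\rho r\Big)\log\Big(1+\frac r\rho\Big).$$
Both are at least one, nondecreasing and doubling. By Proposition 1, part 2 applies to the best design of any family.

The standard projection does not satisfy a polylogarithmic bound of the first kind. Take $K=2^q$, $f_k(x)=|x|^K$, $h(r)=r^{1/K}$ and $x_1=1$. Its first $K/2$ iterates lie in $[1/2,1]$, so the sum in part 1 is at least $K/8$.

### 4.2. Analysis

Stop the algorithm after any finite number $N$ of rounds, and discard the skipped rounds. Put $\delta_k=\langle u_k,y-x_k\rangle\ge0$. A *life* of a slot runs from an initialization to the next reset, or to the stopping time.

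**Lemma 1.** *Assume $2^{-q}\le d\le 2^q$. Then $\delta_k\le3d$ for all $k$. Over any life of a slot $e=(j,i)$,*
$$\sum_k\omega_e\delta_k\le\Gamma\sqrt{B_j},\qquad\Gamma:=648\,qnd<2^{16}q^3d.$$

*Proof.* Before step 1 we have $\langle u_k,y-a\rangle=\delta_k+v$. That step therefore decreases $\|a-y\|^2$ by at least $(v^+)^2$. Hence
$$\|a-y\|\le d,\qquad\sum_k(v^+)^2\le d^2.\tag{9}$$

Step 2 changes $\|p_e\|^2$ by $s_e^2+2s_ev_e^+-(v_e^-)^2$. Over any initial part of a life, $\sum_ks_e^2\le\gamma^2E_e$ and $\sum_k(v_e^+)^2\le E_e$, where $E_e$ is the value at the end of that part. By the Cauchy–Schwarz inequality,
$$\|p_e\|^2+\sum_k(v_e^-)^2\le(\gamma^2+2\gamma)E_e\le3\gamma E_e.\tag{10}$$

Let $\mathcal E$ be the sum of the final values of $E_e$ over all lives. Since $\theta_j\le2^{q+1}$, each slot has at most $2^{q+2}$ lives. The initial values therefore add up to at most $4^{-q}\le d^2$. In each round $\sum_ev_e^+=v+\sum_ev_e^-$, so
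$$\sum_e(v_e^+)^2\le2(v^+)^2+2n\sum_e(v_e^-)^2.$$
Summing over the rounds and using (9) and (10) gives $\mathcal E\le3d^2+6n\gamma\mathcal E$. Thus $\mathcal E\le6d^2$.

Since $v^-\le\sum_ev_e^-$, inequality (10) now yields
$$\sum_k(v^-)^2\le3n\gamma\mathcal E\le\tfrac32d^2,\qquad\Big\|\sum_ep_e\Big\|^2\le3n\gamma\mathcal E\le\tfrac32d^2.\tag{11}$$
In particular, $\delta_k\le\|x_k-y\|\le3d$.

Next, follow the quantity $\langle p_e,y-a\rangle$, which is zero at the start of a life. Steps 1 and 2 change it by
$$(v_e^-+s_e)(\delta_k-v^-)-v^+v_e\ \ge\ s_e\delta_k-(v_e^-+s_e)v^--v^+v_e^+.$$
Sum this over an initial part of the life. By (9)–(11) and $\gamma\le1/12$,
$$\sum_ks_e\delta_k\le\Big(\sqrt{3\gamma}+(\sqrt{3\gamma}+\gamma)\sqrt{3/2}+1\Big)d\sqrt{E_e}\le3d\sqrt{E_e}.\tag{12}$$

Finally, split the life into blocks on which the updated value of $E_e$ lies in $[4^mE_0,4^{m+1}E_0)$. There are at most $9q$ blocks, because $E_e/E_0\le6n2^{5q+2}<4^{9q}$. Apply (12) at the end of a block and drop the nonnegative terms that precede the block. This gives
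$$\sum_{k\in\text{block}}\omega_e\delta_k\le\frac{6d\sqrt{B_j}}\gamma=72nd\sqrt{B_j}.$$
Adding the blocks proves the lemma. ∎

From now on, $\bar\theta_j$ denotes the final value of $\theta_j$.

**Lemma 2.** *For each $j$, the rounds with $\ell_k>\bar\theta_j$ can be divided into at most $q+2$ exceptional rounds and at most $q+2$ sets, each satisfying $\sum w_k^2<B_j$.*

*Proof.* Let $\ell=\bar\theta_j+1$. We may assume $\ell\le2^{q+1}$, since otherwise there are no such rounds. At the start of each round, let $i$ be the largest index with $\tau_{(j,i)}\le\ell$. It exists because $\tau_{(j,0)}=\theta_j+1$. Thresholds never decrease, so this index never increases. The rounds thus form at most $q+2$ stages, on each of which $i$ is constant.

During a stage, the interval $(\theta_j,\ell]$ contains exactly one multiple of $2^i$. Two such multiples would give a multiple of $2^{i+1}$ in this interval. That contradicts the maximality of $i$ or, if $i=q+1$, the bound on $\ell$. Hence a reset of slot $(j,i)$ ends the stage.

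Declare the last round of each stage exceptional. In the other rounds of the stage the slot is not reset, so $W_e$ stays below $B_j$. Each of these rounds with $\ell_k\ge\ell$ therefore adds exactly $w_k^2$ to $W_e$. ∎

*Proof of Theorem 3.* Let $\rho_\ell=2^{\ell-2^q-1}$, so that $\rho_{\ell_k}\le r_k<2\rho_{\ell_k}$. Define $c(\ell)=c_h(\rho_\ell)$ in part 1 and $c(\ell)=4^qh(\rho_\ell)/G$ in part 2. In both cases $c$ is nondecreasing, and admissibility gives
$$\delta_k\ge\varphi_h(r_k)/\|g_k\|\ge c(\ell_k)w_k.$$

Put $S=\sum_kc(\ell_k)^2w_k^2$. By the doubling condition, the sum in part 1 up to round $N$ is at most $4S$. By concavity, the sum in part 2 is at most $4G^2S$. Since $20n\Gamma^2\le2^{43}q^8d^2$, it suffices to prove $S\le5n\Gamma^2$.

If $\bar\theta_j\ge1$, some life with threshold $\bar\theta_j$ reached $\sum_k\omega_e^2=B_j$. During that life, $\omega_e\delta_k\ge c(\bar\theta_j)\omega_e^2$. Lemma 1 gives
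$$c(\bar\theta_j)^2B_j\le\Gamma^2.\tag{13}$$

Over all $j$, Lemma 2 produces at most $n$ exceptional rounds. They contribute at most $9nd^2$ to $S$. Classify each remaining round by the least $j$ with $\ell_k>\bar\theta_j$.

- **The class $j=0$.** In part 1 it contributes at most $4^q(q+2)B_0\le nd^2$. In part 2 it is empty, because $w_k^2=B_0$.
- **A class $j\ge1$.** Here $\ell_k\le\bar\theta_{j-1}$. By (13) and Lemma 2, it contributes at most $(\Gamma^2/B_{j-1})(q+2)B_j=4(q+2)\Gamma^2$.
- **Rounds with no such $j$.** Here $c(\ell_k)^2\le\Gamma^2/B_{20q}$ by (13). In part 1 this is impossible, since $c\ge1$ and $\Gamma<2^{16}q^32^q\le2^{18q}=\sqrt{B_{20q}}$. In part 2 these rounds contribute at most $NB_0\Gamma^2/B_{20q}\le\Gamma^2$.

Altogether, $S\le10nd^2+(80q(q+2)+1)\Gamma^2\le5n\Gamma^2$. In part 1, let $N\to\infty$. ∎

### 4.3. Necessity of a monotone gain

**Proposition 2.** *Let $\mathcal H$ be infinite dimensional, let $q\ge3$, and put $M=\lfloor2^q/q\rfloor$. Consider any deterministic rule that chooses $x_k$ from the earlier values and subgradients. There are functions $f_1,\dots,f_{M^2}$, a common feasible point with $d^2=53$, and a concave design $h$ admissible for all $f_k$, such that every $r_k$ lies in $I_q$ and*
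$$\sum_k\|x_k-T_{h,f_k}(x_k)\|^2\ge M.$$
*The gain $c_h$ is unimodal, takes values in $[1,M]$, and varies by at most a factor $2$ on each interval $[r,2r]$.*

*Proof.* For $j=1,\dots,M$, let
$$c_j(r)=1+(M-1)\min\{r/M^j,\ M^j/r\}.$$
Then $c_j(M^j)=M$, and $c_j(M^i)\le2$ for integers $i\ne j$. Define $h_j$ by (4), with $rc_j(r)$ in place of $\varphi_{\mathcal F}(r)$. Since $c_j\le M$, it is a design that maps $[0,\infty)$ onto itself. Since $rc_j(r)-r$ is nondecreasing, it is concave by the last step in the proof of Proposition 1.

Given $x_k$, a unit vector $u$ and numbers $r,w>0$, consider
$$f_k^{(j)}(x)=h_j^{-1}\left(h_j(r)\Big(1-\frac{\langle u,x-x_k\rangle}{c_j(r)w}\Big)^{+}\right).$$
This function is continuous and convex. The design $h_j$ is admissible for it and gives the exact projection onto its level set $\{x:\langle u,x-x_k\rangle\ge c_j(r)w\}$. Its value and gradient at $x_k$ are $r$ and $-(r/w)u$, which do not depend on $j$. We may therefore choose $j$ after the last round.

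Translate so that $x_1=0$, and fix orthonormal vectors $e_1,\dots,e_M$. In round $k$, choose a unit vector $e_k'$ orthogonal to $x_k$, to all $e_i$, and to $e_1',\dots,e_{k-1}'$. Put
$$y_j=2e_j+\frac7M\sum_{k=1}^{M^2}e_k',$$
so that $\|y_j\|^2=53$. Answer in round $k$ as follows.

- If $\langle x_k,e_i\rangle\le4/M$ for some $i$, take $u=(e_i+e_k')/\sqrt2$, $r=M^i$ and $w=1/M$. For every $j$,
$$\langle u,y_j-x_k\rangle\ge\frac{2\cdot\mathbf 1_{\{i=j\}}+3/M}{\sqrt2}\ge c_j(r)w.$$
The squared step $(c_j(r)w)^2$ equals $1$ for $j=i$.
- Otherwise take $u=-M^{-1/2}\sum_ie_i$, $r=1$ and $w=M^{-1/2}$. For every $j$ we have $\langle u,y_j-x_k\rangle\ge2/\sqrt M\ge c_j(r)w$, and the squared step is at least $1/M$.

Thus $y_j$ is feasible for all $f_k^{(j)}$. All observed values lie in $[1,M^M]\subset I_q$. In every round, the average over $j$ of the squared step is at least $1/M$. After $M^2$ rounds, the total is at least $M$ for some $j$. ∎

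## 5. CONCLUSION

For continuous convex functions, we determined all compositions that keep the subgradient projection strongly attracting, their exact order, and the best one. Under the range conditions of Theorem 3, we also showed that the cumulative guarantee of an unknown design with nondecreasing, doubling gain can be attained online up to a polylogarithmic factor. In that scheme only the safe point is guaranteed to approach the common feasible set monotonically. The constant in Theorem 3 is large, and we do not claim that the exponent $8$ is optimal.
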